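# Lower Bounds and Nearly Optimal Algorithms for Compressed Distributed Learning without Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Chen, Yin and Yuan proved that four forms of communication compression, unbiased or contractive and unidirectional or bidirectional, share one minimax rate on smooth non-convex problems, up to logarithms. Their algorithm lets each sender reuse the output of its own compressor. We ask what happens when only the receiver gets that output. For linear-span algorithms with exact gradients, we give nearly matching lower and upper bounds in all four cases.

Unbiased compression loses only logarithmic factors. Unidirectional $\delta$-contractive compression loses a factor $\min\{\sqrt n,b/\epsilon\}$, where $n$ is the number of workers, $b$ the gradient dissimilarity and $\epsilon$ the target gradient norm. Bidirectional contractive compression still permits convergence for every $\delta>0$, but loses a further factor
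$$\exp\Big(\frac{\pi^2}{2\sqrt\delta}\Big),$$
up to powers of $\delta$ and logarithms. The constant $\pi^2/2$ is sharp.

## 1 Introduction

Analyses of compressed distributed learning usually assume that the compressor is either $\omega$-unbiased or $\delta$-contractive. Huang et al. [1] showed that this distinction does not affect the minimax rate once $1+\omega$ is identified with $1/\delta$. They also showed that compressing the server's broadcast costs essentially nothing.

Both conclusions rest on their fast compressed communication (FCC) module. The sender compresses a vector, subtracts the result, and compresses what is left. To subtract the result, the sender must know it. Their definition of a zero-respecting algorithm has a separate clause granting this knowledge.

The knowledge is missing when a message is distorted after it leaves the sender, for instance by an analog link or by unacknowledged packet loss. We call such compression *blind*. Removing the clause also lets us measure the value of error feedback against a whole class of alternatives. This leads to our question:

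*What are the optimal rates if a sender never receives the output of its own compressor?*

The server can echo a worker's message back to it. However, the server has one broadcast per round to serve $n$ workers. With bidirectional compression, the echo is also distorted in a way that the server cannot see. We determine the cost of both obstacles.

**Table 1.** Communication rounds needed for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, up to universal constants, with exact gradients, $n\ge4$, $\delta\le1/4$ and small $\epsilon$. Here $K=\Delta L/\epsilon^2$, $q=\min\{\sqrt n,b/\epsilon\}$ and $\Gamma_\delta=e^{\pi^2/(2\sqrt\delta)}$.

| Compression | Output known to sender [1] | Blind: lower bound | Blind: upper bound |
|---|---|---|---|
| Unbiased, uni/bidirectional | $\tilde O((1+\omega)K)$ | $(1+\omega)K$ | $(1+\omega)K\ln^3K$ |
| Contractive, unidirectional | $\tilde O(K/\delta)$ | $qK/\delta$ | $(qK/\delta)\ln K$ |
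| Contractive, bidirectional | $\tilde O(K/\delta)$ | $\sqrt\delta\,\Gamma_\delta\,qK$ | $\Gamma_\delta\,qK\ln(1/\delta)\ln K$ |

### 1.1 Main Results

- We prove lower bounds for all blind linear-span algorithms. They allow unlimited memory and local computation. The contractive bounds use deterministic compressors.
- We give an algorithm, relayed iterative compression (RELIC), that matches these bounds up to logarithms, and up to a further $\delta^{-1/2}$ in the exponential case. Its coefficients are fixed in advance, and it sends nothing uncompressed.
- Both equivalences of [1] therefore fail for blind linear-span algorithms. Contractive compression is polynomially slower than unbiased compression. Bidirectional contractive compression is exponentially slower than its unidirectional counterpart.

### 1.2 Related Works

**Error compensation.** Error feedback originates in [3]. Modern versions include EF21 [4] and its momentum variant [5], and [6] gives tight analyses of particular schemes. All of them reuse the compressed output. So do DASHA [11] and the induced compressor of [8], which was proposed as an alternative to error feedback.

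**Compression without error compensation.** The closest earlier result is that of Beznosikov et al. [7], who show that directly compressed gradient descent can diverge with contractive compressors. Their examples concern one algorithm. QSGD [9] is blind, but its guarantee scales as $\epsilon^{-4}$ on heterogeneous data even with exact gradients (see [1, Table 1]). MARINA [10] reaches $\epsilon^{-2}$ by using occasional uncompressed messages.

**Lower bounds in optimization.** Earlier lower bounds under compression [1, 2, 12] are polynomial in the compression parameter. Our hard function adapts the zero-chain and soft projection of [13] and the smoothed progress indicator of [14]. Peng, Tang and Jia [15] prove a $\sqrt n$ query lower bound for individually smooth finite sums. It does not cover our model, where all workers transmit in every round and one broadcast can mix all their messages.

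**Other tools.** Green's functions and Faber polynomials are classical in the study of matrix iterations [16, 18]. Drori and Taylor [19] derive fixed-step methods from dual semidefinite certificates, and we use the same principle to build a communication protocol. Our outer loop is a tree-structured form of SPIDER [20], as in [21], analysed with the descent inequality of [22].

## 2 Problem Setup

A server and $n$ workers minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $0$. The dimension is arbitrary.

**Function class.** Worker $i$ has an exact gradient oracle for $f_i$. This isolates the part of the complexity caused by compression.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$ for all $x$.

**Compressor class.** As in [1], we consider two classes of possibly random maps, defined by the following conditions for all $v$:
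$$\mathcal U_\omega:\ \ \mathbb E\,C(v)=v,\ \ \mathbb E\|C(v)-v\|^2\le\omega\|v\|^2;\qquad \mathcal C_\delta:\ \ \mathbb E\|C(v)-v\|^2\le(1-\delta)\|v\|^2.$$
Worker $i$ uses $C_i$ and the server uses $C_0$. Compression is unidirectional when $C_0=I$. Each uplink phase and each broadcast uses randomness independent of the past. Within an uplink phase, the workers' compressors may be arbitrarily dependent.

**Algorithm class.**

**Definition 1 (Blind linear-span algorithm).** Worker $i$ holds a subspace $W_i$ and the server holds a subspace $S$, all initially $\{0\}$. Before and after each round, worker $i$ may, finitely many times, choose $x\in W_i$ and add $\nabla f_i(x)$ to $W_i$. A round has two phases:

1. Each worker chooses $v_i\in W_i$. The vectors $C_i(v_i)$ are added to $S$.
2. The server chooses $s\in S$. The single vector $C_0(s)$ is added to every $W_i$.

The output lies in $S+\sum_iW_i$.

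Error feedback would also add $C_i(v_i)$ to $W_i$ and $C_0(s)$ to $S$. Our lower bounds allow all choices to be made with full knowledge of the instance and the history. Our algorithm needs only the problem parameters and a public random seed for sampling workers.

Throughout, we write
$$K=\frac{\Delta L}{\epsilon^2},\qquad\beta=\frac b\epsilon,\qquad q=\min\{\sqrt n,\beta\},\qquad\Gamma_\delta=\exp\Big(\frac{\pi^2}{2\sqrt\delta}\Big).$$
For a sufficiently small universal constant $c>0$, we assume
$$n\ge4,\qquad 0<\delta\le\tfrac14,\qquad\epsilon\le c\min\{b,\ \Delta L/b\}.\tag{1}$$
The last condition says that $1/c\le\beta\le cK$.

## 3 Lower Bounds

In each theorem, the functions satisfy Assumption 1. The bound applies to every blind linear-span algorithm that achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within $T$ rounds.

### 3.1 Unbiased Compression

We first adapt the bound of [1] to a prescribed dissimilarity $b$. Since $I\in\mathcal U_\omega$, it also covers bidirectional compression.

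**Theorem 1.** Under (1), there are functions and compressors in $\mathcal U_\omega$, with $C_0=I$, for which $T=\Omega((1+\omega)K)$. (Proof in Appendix A.5.)

### 3.2 Unidirectional Contractive Compression

**Theorem 2.** Under (1), there are functions and deterministic compressors in $\mathcal C_\delta$, with $C_0=I$, for which
$$T=\Omega\Big(\min\Big\{\sqrt n,\frac b\epsilon\Big\}\frac{\Delta L}{\delta\epsilon^2}\Big).$$
(Proof in Appendix A.4.)

With many workers, the squared gradient norm thus decays no faster than $(b\Delta L/(\delta T))^{2/3}$ in this regime. Error feedback achieves $\tilde O(\Delta L/(\delta T))$.

### 3.3 Bidirectional Contractive Compression

**Theorem 3.** Assume (1) and $\epsilon\le c\,\delta^{1/4}b$. There are functions and deterministic compressors $C_0,\dots,C_n\in\mathcal C_\delta$ for which
$$T=\Omega\Big(\sqrt\delta\,\exp\Big(\frac{\pi^2}{2\sqrt\delta}\Big)\min\Big\{\sqrt n,\frac b\epsilon\Big\}\frac{\Delta L}{\epsilon^2}\Big).$$
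(Proof in Appendix A.4.)

**Origin of the exponential.** Suppose that both links apply a normal matrix $\Lambda$ with spectrum in the disk
$$D_\delta=\{z\in\mathbb C:|z-1|\le\sqrt{1-\delta}\}.$$
A round trip applies $\Lambda^2$. The error in delivering $v$ to the other workers is therefore $R(\Lambda)v$ for an *even* polynomial with $R(0)=1$. An even polynomial that is small on $D_\delta$ is also small on $-D_\delta$. The origin lies in a narrow gap between these disks, which forces the degree to be large.

To quantify this, let $\nu\in\{1,2\}$ be the number of compressed directions. The set $E=\{z^\nu:z\in D_\delta\}$ is a closed Jordan region that excludes $0$. Let $\Phi$ map its exterior conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $\gamma_\nu(\delta)=\ln|\Phi(0)|$.

**Lemma 1 (Rate constants).** For $0<\delta<1$,
$$\gamma_1(\delta)=\tfrac12\ln\tfrac1{1-\delta},\qquad\gamma_2(\delta)=8\sum_{l=1,3,5,\dots}\operatorname{artanh}(\kappa^l),\quad\text{where }\kappa=\exp\Big(-\frac{\pi^2}{2\operatorname{artanh}\sqrt\delta}\Big).$$
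For $\delta\le1/2$, this gives $\gamma_1(\delta)=\Theta(\delta)$ and $\gamma_2(\delta)=\Theta(1/\Gamma_\delta)$. (Proof in Appendix A.1.)

For example, $\gamma_1(0.05)\approx2.6\times10^{-2}$, whereas $\gamma_2(0.05)\approx3\times10^{-9}$. The next lemma shows that $\gamma_\nu$ limits the total progress of all workers, however their messages are mixed.

**Lemma 2 (Shared progress).** Fix $\delta\in(0,1)$, $\nu\in\{1,2\}$ and an integer $t_*$. There exist a finite-dimensional real Euclidean space $H$, a unit vector $w\in H$, and a linear map $\Lambda$ with $\|\Lambda-I\|\le\sqrt{1-\delta}$ such that the following holds for every $k$.

Let $w_1,\dots,w_k$ be the copies of $w$ in the factors of $H^k$, and let $\Lambda$ act on each factor. Suppose that
$$B_0=\{0\},\qquad B_{t+1}=B_t+\operatorname{span}(\Lambda^\nu v_t),\qquad v_t\in\operatorname{span}(w_1,\dots,w_k)+B_t.\tag{2}$$
Then, for all $t\le t_*$,
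$$\prod_{r=1}^k\operatorname{dist}(w_r,B_t)\ge e^{-\gamma_\nu(\delta)t}.$$
(Proof in Appendix A.2.)

## 4 RELIC: A Nearly Optimal Algorithm

### 4.1 Relayed Communication

A *relay of length $M$* is an $M$-round blind protocol with the following effect. One worker starts with a vector $v$, and all workers end with the same vector $\hat v$, where $\mathbb E\|\hat v-v\|^2\le\frac12\|v\|^2$.

**Lemma 3 (Relays).** There are relays, with coefficients depending only on $\omega$ or $\delta$, of length

- $M=O(1+\omega)$ for uni- or bidirectional unbiased compression;
- $M=O(1/\delta)$ for unidirectional contractive compression;
- $M=O(\Gamma_\delta\ln(1/\delta))$ for bidirectional contractive compression.

(Proof in Appendix B.1.)

The third case is the difficult one. The compressors may be nonlinear and random, and a round trip may return a vector orthogonal to the one sent.

The sender also receives $\hat v$, so it can run the FCC recursion of [1] over the relay. Relaying the residual $p$ times gives all workers an estimate with mean squared error at most $2^{-p}\|v\|^2$. We build averaging on this operation.

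**Lemma 4 (Averaging).** Let worker $i$ hold $v_i$, and let $m\ge1$ be an integer. There is a blind protocol $\mathrm{AVG}(\{v_i\};m)$ that gives all workers the same vector $g$, with
$$\mathbb E\Big\|g-\frac1n\sum_iv_i\Big\|^2\le\frac1m\cdot\frac1n\sum_i\|v_i\|^2.$$
It takes $O(M\min\{m,n\}\ln(2m))$ rounds with contractive compressors, and $O((1+\omega)\sqrt m\ln(2m))$ rounds with unbiased ones. (Proof in Appendix B.2.)

The square root in the unbiased case comes from a control variate. The server collects rough copies of all $n$ vectors, and a small sample of workers corrects their average error.

### 4.2 RELIC Algorithm

> **Algorithm 1: RELIC**
>
> **Input:** iteration count $T_0$; period $P=2^J$; integers $m_*,m_0,\dots,m_{J-1}$; $x_0=0$.
>
> For $t=0,\dots,T_0-1$:
> 1. If $P$ divides $t$, set $g_t=\mathrm{AVG}(\{\nabla f_i(x_t)\};m_*)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and set
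> $$g_t=g_{t-2^j}+\mathrm{AVG}(\{\nabla f_i(x_t)-\nabla f_i(x_{t-2^j})\};m_j).$$
> 3. Every worker sets $x_{t+1}=x_t-g_t/(2L)$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{T_0-1}$.

**Theorem 4.** Under Assumption 1 and (1), RELIC with the parameters of Appendix B.3 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for all compressors in the relevant class. The number of rounds is

- $O((1+\omega)K\ln^3K)$ for uni- or bidirectional unbiased compression;
- $O(\delta^{-1}qK\ln K)$ for unidirectional contractive compression;
- $O(\Gamma_\delta\,qK\ln(1/\delta)\ln K)$ for bidirectional contractive compression.

(Proof in Appendix B.3.)

**Remark 1.** Theorems 2 and 3 need some restriction on the algorithm. A deterministic contractive compressor preserves norms within the factors $1\pm\sqrt{1-\delta}$, so an unrestricted algorithm could encode any integer in the norm of one message. We use the linear-span restriction, and we do not claim these theorems for the larger zero-respecting class. As in [1], the bounds concern the worst compressor in a class.

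## 5 Conclusion

For linear-span methods, access to the compressed output is worth at most logarithmic factors under unbiased compression. Under contractive compression, it is worth a factor $\min\{\sqrt n,b/\epsilon\}$ in one direction, and a further factor $\exp((\pi^2/2+o(1))/\sqrt\delta)$ in two. The remaining logarithms, the power of $\delta$ in front of the exponential, and the joint cost of rounds and stochastic gradient samples are left open.

## Appendix A. Lower Bounds

### A.1 Proof of Lemma 1

For $\nu=1$, we have $\Phi(\zeta)=(\zeta-1)/\sqrt{1-\delta}$, which gives the formula.

For $\nu=2$, consider $g(z)=\frac12\ln|\Phi(z^2)|$. It is harmonic outside $D_\delta\cup(-D_\delta)$, vanishes on the boundary, and equals $\ln|z|+O(1)$ at infinity. It is therefore the Green's function of this domain with pole at infinity, and $\gamma_2=2g(0)$.

Put $\theta=\operatorname{artanh}\sqrt\delta$. On $\partial D_\delta$ we have $|z|^2+\delta=2\operatorname{Re}z$, so
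$$\Big|\frac{z-\sqrt\delta}{z+\sqrt\delta}\Big|^2=\frac{1-\sqrt\delta}{1+\sqrt\delta}=e^{-2\theta}.$$
By symmetry, the map $z\mapsto\xi=(z-\sqrt\delta)/(z+\sqrt\delta)$ takes the domain onto the annulus $e^{-\theta}<|\xi|<e^\theta$. It sends $\infty$ to $1$ and $0$ to $-1$.

The strip $|\operatorname{Im}s|<\theta$ covers the annulus through $\xi=e^{is}$. Its Green's function with pole at $0$ is $\ln|\coth(\pi s/(4\theta))|$. Summing the translates by multiples of $2\pi$ gives the Green's function of the annulus. Evaluating at $s=\pi$, and using $\ln\coth x=2\operatorname{artanh}(e^{-2x})$, we obtain
$$g(0)=2\sum_{l=1,3,\dots}\ln\coth\frac{\pi^2l}{4\theta}=4\sum_{l=1,3,\dots}\operatorname{artanh}(\kappa^l).$$
For $\delta\le1/2$, the sum is $\Theta(\kappa)$. Finally, $\sqrt\delta\le\theta\le\sqrt\delta/(1-\delta)$ gives $0\le\delta^{-1/2}-\theta^{-1}\le\sqrt\delta$. Hence $\kappa=\Theta(1/\Gamma_\delta)$. ∎

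### A.2 Proof of Lemma 2

**The space.** Let $\mu$ be the harmonic measure of the exterior of $E$ seen from $0$. It is a probability measure on $\partial E$. If $p$ is a polynomial of degree at most $t$, then $p/\Phi^t$ is holomorphic on the exterior, including infinity, and continuous up to the boundary. The logarithm of its modulus is subharmonic, so its value at $0$ is at most its $\mu$-average [17]. When $p(0)=1$, this reads
$$\int\ln|p|\,d\mu\ge-\gamma_\nu(\delta)\,t.\tag{3}$$

By Carathéodory's theorem on convex hulls, some finitely supported probability measure $\mu'$ on $\partial E$ has the same moments $\int\zeta^a\bar\zeta^{a'}$ as $\mu$ for $0\le a,a'\le t_*$. Let $H=L^2(\mu';\mathbb C)$, regarded as a real Euclidean space, and let $w$ be the constant function $1$. Let $\Lambda$ be multiplication by the root $\zeta^{1/\nu}$ that lies in $D_\delta$. Then $\|\Lambda-I\|\le\sqrt{1-\delta}$, and $\Lambda^\nu$ is multiplication by $\zeta$.

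**A degree bound.** Represent $w_r$ by the $r$-th unit vector of $\mathbb R[\zeta]^k$. Following (2), represent each $v_t$ by a polynomial vector $V_t\in\mathcal W_t$, where
$$\mathcal W_t=\mathbb R^k+\operatorname{span}_{\mathbb R}(\zeta V_0,\dots,\zeta V_{t-1}).$$
All entries of vectors in $\mathcal W_t$ have degree at most $t$.

We claim that every $k\times k$ determinant with columns in $\mathcal W_t$ also has degree at most $t$. This is clear for $t=0$. A column in $\mathcal W_{t+1}$ is an element of $\mathcal W_t$ plus a multiple of $\zeta V_t$. Expand the determinant multilinearly. Terms containing $\zeta V_t$ twice vanish. Each remaining term is a determinant with columns in $\mathcal W_t$, possibly multiplied by $\zeta$. The claim follows by induction.

**Conclusion.** Let $R_r\in\mathcal W_t$ represent $w_r$ minus its orthogonal projection onto $B_t$. The projection is represented by a multiple of $\zeta$, so the matrix $R=[R_1,\dots,R_k]$ satisfies $R(0)=I$. Moment matching gives $\operatorname{dist}(w_r,B_t)^2=\int\|R_r\|^2d\mu$. By Jensen's inequality, Hadamard's inequality and (3),
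$$\sum_r\ln\operatorname{dist}(w_r,B_t)\ge\int\sum_r\ln\|R_r\|\,d\mu\ge\int\ln|\det R|\,d\mu\ge-\gamma_\nu(\delta)\,t.\qquad∎$$

### A.3 Block Zero-Chain Functions

Write $x=(y_1,\dots,y_N)$, with each block $y_j$ in $\mathbb R^k\oplus H^k$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. We call the numbers $\langle y,e_r\rangle$ the *signal coordinates* of a block $y$. Put $u=k^{-1/2}\sum_re_r$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$s(y)=\frac1k\sum_{r=1}^k\psi\big(2\sqrt k\langle y,e_r\rangle\big),\qquad a(y)=\psi(4s(y)-2),$$
$$\varrho(y)=\frac y{\|y\|}\int_0^{\|y\|}\big(1-\psi(t-2)\big)\,dt,\qquad\varrho(0)=0.$$

We have $\|\nabla s\|\le2\|\psi'\|_\infty$ and $\|\nabla^2s\|\le4\|\psi''\|_\infty$. So the first two derivatives of $a$ are bounded by universal constants.

The radial map $\varrho$ is the identity for $\|y\|\le2$, and a constant multiple of $y/\|y\|$ for $\|y\|\ge3$. It satisfies $\|\varrho\|\le3$ and has universally bounded second derivative. Its Jacobian $D\varrho$ is symmetric, has norm at most $1$, and satisfies $D\varrho(y)p\in\operatorname{span}(y,p)$.

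Set $a_0=1$, $a_j=a(y_j)$ and $A_j=\sum_{l=j}^Na_l^2$. For $p\in\mathbb R^k\oplus H^k$, define
$$F_p(x)=\frac12\|x\|^2-\sum_{j=1}^Na_{j-1}^2\Big[3+\langle u,\varrho(y_j)\rangle+\big(1-\psi(A_j)\big)\langle p-u,\varrho(y_j)\rangle\Big].$$
Note that $F_p$ is affine in $p$.

**Lemma 5.** There is a universal constant $c_0$ such that the following hold whenever $Q\ge\max\{1,\|p\|\}$.

1. $F_p$ is $c_0Q$-smooth, and $\|\nabla F_p-\nabla F_u\|\le c_0Q$.
2. $F_u(0)-\inf F_u\le6N$.
3. If $y_N=0$, then $\|\nabla F_u(x)\|\ge1/4$.
4. Suppose that $y_l=0$ for $l>j$, and that $y_j$ has at most $k/2$ nonzero signal coordinates. Then the blocks $l>j$ of $\nabla F_p(x)$ vanish, and block $j$ lies in $\operatorname{span}(y_j,p)$.

*Proof.* (1) Differentiate along a unit direction $(d_1,\dots,d_N)$, and put $d_0=0$. Then $|a_j'|=O(\|d_j\|)$ and $|a_j''|=O(\|d_j\|^2)$. The $j$-th summand of $F_u$ has second derivative $O(\|d_{j-1}\|^2+\|d_j\|^2)$. Hence $F_u$ is $O(1)$-smooth.

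In $F_p-F_u$, a term with $A_j\ge1$ vanishes together with its derivatives. The indices with $A_j<1$ form a final segment, over which $\sum a_{j-1}^2\le2$. On this segment, Cauchy–Schwarz gives
$$\sum|(a_{j-1}^2)'|=O(1),\qquad\sum|(a_{j-1}^2)''|=O(1),\qquad|A_j'|+|A_j''|=O(1).$$
The factor $(1-\psi(A_j))\langle p-u,\varrho(y_j)\rangle$ and its first two derivatives are therefore $O(Q)$. By the product rule, so are the first two derivatives of $F_p-F_u$.

(2) We have $F_u(0)\le0$ and $F_u\ge-6N$.

(3) Since $a_N=0$, there is a first index $j$ with $a_j<1$. Write $y=y_j$. Because $a_{j-1}=1$ and $3+\langle u,\varrho\rangle\ge0$, block $j$ of the gradient equals
$$y-D\varrho(y)u-\lambda\nabla a(y)\quad\text{for some }\lambda\ge0.$$
Here $\nabla a(y)$ is a nonnegative combination of those $e_r$ with $0<\langle y,e_r\rangle<1/(2\sqrt k)$.

Suppose $\|y\|>2$, and project orthogonally to these $e_r$. This removes $\nabla a(y)$ and changes $y$ by at most $1/2$. The gradient thus has norm at least $2-\frac12-1=\frac12$.

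Suppose $\|y\|\le2$, so that $D\varrho(y)=I$. Since $a(y)<1$, we have $s(y)<3/4$. More than $k/4$ signal coordinates of $y$ are therefore below $1/(2\sqrt k)$. Each corresponding gradient coordinate is at most $-1/(2\sqrt k)$, so the norm is at least $1/4$.

(4) For $l\ge j$, we have $a_l=0$ and hence $\nabla(a_l^2)=0$. Also $A_j=0$. Block $j$ of the gradient is thus $y_j-a_{j-1}^2D\varrho(y_j)p$, and the later blocks are zero. ∎

### A.4 Proof of Theorems 2 and 3

For Theorem 2, take $\nu=1$ and $\tau=1/2$. For Theorem 3, take $\nu=2$ and $\tau=\delta^{1/4}/\sqrt2$. In both cases,
$$\tau\le\tfrac12,\qquad\delta':=\frac{\delta}{1-2\tau^2}\le\tfrac12.$$
Let $k$ be the largest even integer not exceeding $\min\{n/2,(\tau\beta/(24c_0))^2\}$. For small $c$, the hypotheses give $k\ge2$ and $\sqrt k=\Omega(\tau q)$. Put $\gamma=\gamma_\nu(\delta')$ and $t_*=\lceil k/(6\gamma)\rceil$. Take $H,w,\Lambda$ from Lemma 2 with parameters $\delta',\nu,t_*$.

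**Step 1: Functions.** Divide the workers into $2k$ groups, labelled $(r,\pm)$, whose sizes differ by at most one. If worker $i$ belongs to group $(r,\pm)$ of size $n'$, set
$$p_i=\frac n{2kn'}\sqrt k\,\big(e_r\pm w_r/\tau\big).$$
Then $\frac1n\sum_ip_i=u$ and $\|p_i\|\le Q:=3\sqrt k/\tau$. Define
$$f_i(x)=8\epsilon\lambda\,F_{p_i}(x/\lambda),\qquad\lambda=\frac{8c_0Q\epsilon}L,\qquad N=\Big\lfloor\frac K{384c_0Q}\Big\rfloor.$$

By Lemma 5, each $f_i$ is $L$-smooth. The dissimilarity is at most $8c_0Q\epsilon\le b$, and the initial gap is at most $48\epsilon\lambda N\le\Delta$. Moreover,
$$\|\nabla f(x)\|\ge2\epsilon\quad\text{whenever block }N\text{ of }x\text{ is zero}.\tag{4}$$
Since $K/(384c_0Q)\ge K/(48\beta)\ge3$, we have $N-2=\Omega(K/Q)$.

**Step 2: Compressors.** Let $\hat\Lambda$ act as $\Lambda$ on every copy of $H$, and as the identity on all signal coordinates. Set $C_0=\hat\Lambda^{\nu-1}$. This is the identity when $\nu=1$, and it lies in $\mathcal C_\delta$ in both cases.

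A worker in group $(r,\pm)$ compresses $v$ as follows.

1. Find the last block whose $r$-th signal coordinate $\alpha$ is nonzero, if there is one.
2. If $\alpha^2\le2\tau^2\|v\|^2$, delete that coordinate.
3. Apply $\hat\Lambda$.

Without a deletion, the squared error is at most $(1-\delta')\|v\|^2$. With one, it is at most
$$\alpha^2+(1-\delta')(\|v\|^2-\alpha^2)\le\big(1-\delta'(1-2\tau^2)\big)\|v\|^2=(1-\delta)\|v\|^2.$$
So every $C_i$ lies in $\mathcal C_\delta$.

**Step 3: Each block takes $t_*$ rounds.** Suppose that, initially or just after a broadcast, all subspaces are supported on blocks before $j$. We show that the blocks after $j$ stay zero until $t_*$ further broadcasts are complete.

Let $Y_t$ be the span of the $j$-th blocks of the first $t$ of these broadcasts. Let $B_t$ be its projection onto $H^k$, and put
$$I_t=\{r:\operatorname{dist}(w_r,B_t)^2<1/2\}.$$
The sets $I_t$ increase with $t$. We maintain four invariants after $t$ broadcasts:

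- (a) All subspaces vanish on the blocks after $j$.
- (b) Block $j$ of $W_i$ lies in $\operatorname{span}(p_i)+Y_t$.
- (c) Block $j$ of $S$ lies in $\operatorname{span}\{e_r:r\in I_t\}\oplus\Lambda(\operatorname{span}(w_1,\dots,w_k)+B_t)$.
- (d) The signal coordinates of $Y_t$ are supported on $I_t$, and $B_0,\dots,B_t$ obey (2).

They hold at $t=0$. Suppose they hold at some $t<t_*$. All the distances in Lemma 2 are at most $1$, so that lemma gives
$$|I_t|\le\frac{2\gamma t}{\ln2}\le3\gamma t<\frac k2.$$
As $k$ is even, $|I_t|+1\le k/2$.

*Queries.* By (b) and (d), block $j$ of a query has at most $|I_t|+1$ nonzero signal coordinates. Lemma 5(4) shows that any number of queries preserves (a) and (b).

*Uplink.* Block $j$ of a message $v$ from group $(r,\pm)$ has the form $\alpha(e_r\pm w_r/\tau)+y$ with $y\in Y_t$. If $r\notin I_t$, its $r$-th signal coordinate equals $\alpha$, and
$$\|v\|^2\ge\frac{\alpha^2}{\tau^2}\operatorname{dist}(w_r,B_t)^2\ge\frac{\alpha^2}{2\tau^2}.$$
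By (a), the compressor deletes this coordinate whenever it is nonzero. Hence (c) is preserved.

*Broadcast.* By (c), block $j$ of the broadcast has signal support in $I_t$. Its $H^k$-part has the form $\Lambda^\nu v_t$ required by (2). No compressor moves anything between blocks. All four invariants therefore hold at $t+1$.

**Step 4: Counting.** Apply Step 3 to $j=1,\dots,N-1$ in turn. After at most $(N-2)t_*$ rounds and any final queries, block $N$ of the output is zero. By (4), a successful algorithm needs
$$T>(N-2)t_*=\Omega\Big(\frac{K\tau\sqrt k}\gamma\Big)=\Omega\Big(\frac{\tau^2qK}\gamma\Big).$$

For $\nu=1$, Lemma 1 gives $\gamma=O(\delta)$, which proves Theorem 2. For $\nu=2$, we have $\delta'=\delta/(1-\sqrt\delta)$, so $1/\sqrt{\delta'}\ge1/\sqrt\delta-1$. Lemma 1 then gives $\gamma=O(1/\Gamma_\delta)$, which proves Theorem 3. ∎

### A.5 Proof of Theorem 1

Use the functions of Step 1 with $k=2$, $\tau=1/2$, $H=\mathbb R$ and $w=1$. Then $N=\Theta(K)$. As in [1], let the workers share their randomness. A common coin succeeds with probability $1/(1+\omega)$. On success $C_i(v)=(1+\omega)v$ for all $i$, and otherwise $C_i(v)=0$. These compressors lie in $\mathcal U_\omega$.

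After $j$ successes, $S$ is supported on the first $j$ blocks. Each $W_i$ is supported on the first $j+1$ blocks, with block $j+1$ in $\operatorname{span}(p_i)$. This follows by induction from Lemma 5(4), because $p_i$ has one nonzero signal coordinate.

If $T\le(1+\omega)(N-1)/2$, Markov's inequality shows that, with probability at least $1/2$, there are at most $N-2$ successes. Then (4) gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. ∎

## Appendix B. Convergence of RELIC

### B.1 Proof of Lemma 3

Idle parties send zero.

For unbiased compressors, the worker sends $v$ a total of $\lceil8(1+\omega)\rceil$ times. The server averages what it receives and broadcasts that average equally often. The workers average in turn. The relative mean squared error is at most $\frac18+\frac18\cdot\frac98<\frac12$.

For unidirectional contractive compression, the server echoes each message exactly. Then $\lceil1/\delta\rceil$ steps of FCC give relative mean squared error at most $e^{-1}$.

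It remains to treat bidirectional contractive compression. Write $\rho=\sqrt{1-\delta}$.

**Step 1: A polynomial for linear compressors.** We find $\ell=O(\Gamma_\delta\ln(1/\delta))$ and a real polynomial $p$ of degree at most $\ell$, with $p(0)=1$, such that all square matrices $U,V$ of equal size satisfy
$$\|U-I\|\le\rho,\quad\|V-I\|\le\rho\quad\Longrightarrow\quad\|p(VU)\|\le\tfrac12.\tag{5}$$

Let $\delta_1=\delta(1-\sqrt\delta)$ and $\rho_1=\sqrt{1-\delta_1}$. Then $\rho_1-\rho\ge\delta^{3/2}/2$. Take $E=\{z^2:z\in D_{\delta_1}\}$, with exterior map $\Phi$, and put $\gamma=\gamma_2(\delta_1)$. Since $1/\sqrt{\delta_1}\le1/\sqrt\delta+1$, Lemma 1 gives $\gamma=\Omega(1/\Gamma_\delta)$.

The matrix $Z=\begin{pmatrix}0&V\\U&0\end{pmatrix}$ is within $\rho$ of the symmetric matrix $\begin{pmatrix}0&I\\I&0\end{pmatrix}$, whose eigenvalues are $\pm1$. Hence $\|(z-Z)^{-1}\|\le2\delta^{-3/2}$ whenever $\operatorname{dist}(z,\{\pm1\})\ge\rho_1$. We have $Z^2=\operatorname{diag}(VU,UV)$ and $z^2-Z^2=(z-Z)(z+Z)$. It follows that
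$$\|(\xi-VU)^{-1}\|\le4\delta^{-3}\quad\text{for all }\xi\notin\operatorname{int}E.$$

Let $\Psi$ be the polynomial part of $\Phi^\ell$ at infinity, that is, the $\ell$-th Faber polynomial. Its coefficients are real because $E$ is symmetric about the real axis. Cauchy's formula gives
$$\Psi(VU)=\frac1{2\pi i}\oint_{\partial E}\Phi(\xi)^\ell(\xi-VU)^{-1}d\xi,\qquad\Psi(0)=\Phi(0)^\ell+\frac1{2\pi i}\oint_{\partial E}\frac{\Phi(\xi)^\ell}{\xi}\,d\xi.$$
The contour has length at most $8\pi$. On it, $|\Phi|=1$ and $|\xi|\ge(1-\rho_1)^2\ge\delta^2/16$. Therefore
$$\|\Psi(VU)\|\le16\delta^{-3},\qquad|\Psi(0)|\ge e^{\ell\gamma}-64\delta^{-2}.$$
Taking $\ell=\lceil\gamma^{-1}\ln(96\delta^{-3})\rceil$ and $p=\Psi/\Psi(0)$ proves (5).

**Step 2: A dual certificate.** Put $R(z)=p(z^2)$. Let $\mathcal P$ be the space of real polynomials of degree at most $2\ell$. Let $\mathcal P_e$ and $\mathcal P_o$ be the even and odd polynomials of degree below $2\ell$. For a quadratic form $G$ on $\mathcal P$, define
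$$d_G[h]=G[(z-1)h]-\rho^2G[h]\qquad(\deg h<2\ell).$$
We claim that there are polynomials $h_0,\dots,h_{2\ell-1}$, where $h_t$ has degree exactly $t$ and the parity of $t$, such that
$$G[R]\le\tfrac12G[1]+\sum_{t=0}^{2\ell-1}d_G[h_t]\quad\text{for every }G\succeq0.\tag{6}$$

Consider the semidefinite program
$$\max_{G\succeq0}\ G[R]\quad\text{subject to}\quad G[1]\le1,\quad d_G\preceq0\text{ on }\mathcal P_e,\quad d_G\preceq0\text{ on }\mathcal P_o.$$

Let $G$ be feasible, and form the Euclidean space $\mathcal P/\ker G$. By the constraints, multiplication by $z$ is well defined on the image of $\mathcal P_e$, and it differs there from the identity by at most $\rho$. Extend it by the identity on the orthogonal complement, and call the result $U$. Define $V$ from $\mathcal P_o$ in the same way. Then $(VU)^j1=z^{2j}$ for $j\le\ell$, so (5) gives $G[R]\le1/4$.

The program is strictly feasible: take $G[h]$ to be half the mean of $|h|^2$ over the circle $|z-1|=\rho/2$. By Slater's theorem, strong duality holds and the dual optimum is attained. So there are positive semidefinite matrices $\Sigma_e,\Sigma_o$ such that, in the monomial bases,
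$$G[R]\le\tfrac14G[1]+\langle\Sigma_e,d_G|_{\mathcal P_e}\rangle+\langle\Sigma_o,d_G|_{\mathcal P_o}\rangle\quad\text{for every }G\succeq0.\tag{7}$$

Every $G\succeq0$ also satisfies $d_G[z^t]\ge\frac12G[z^{t+1}]-2G[z^t]$. Telescoping gives
$$0\le\tfrac14G[1]+\tfrac18\sum_{t=0}^{2\ell-1}4^{-t}d_G[z^t].$$
Add this inequality to (7). The coefficient of $G[1]$ becomes $1/2$, and both multiplier matrices become positive definite.

Order the monomials by increasing degree. Factor each multiplier as $XX^\top$, with $X$ upper triangular and invertible. The columns of the two factors are the coefficient vectors of polynomials $h_t$ satisfying (6).

**Step 3: The protocol.** The polynomials $1,zh_0,\dots,zh_{2\ell-1}$ form a basis of $\mathcal P$. The protocol defines a linear map $Y:\mathcal P\to\mathbb R^d$ on this basis, starting from $Y(1)=v$. In round $t=0,\dots,\ell-1$:

- The worker sends $Y(h_{2t})$. The vector that the server receives is named $Y(zh_{2t})$.
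- The server sends $Y(h_{2t+1})$. The vector that the workers receive is named $Y(zh_{2t+1})$.

By degree and parity,
$$h_{2t}\in\operatorname{span}(1,zh_1,zh_3,\dots,zh_{2t-1}),\qquad h_{2t+1}\in\operatorname{span}(zh_0,zh_2,\dots,zh_{2t}).$$
So each message is a fixed linear combination of vectors that its sender holds, and the protocol is blind.

The polynomial $1-R$ is even and vanishes at $0$. It therefore lies in $\operatorname{span}(zh_1,zh_3,\dots,zh_{2\ell-1})$, and every worker can form $\hat v=Y(1-R)$.

Apply (6) to the form $G[h]=\mathbb E\|Y(h)\|^2$. Each $Y(zh_t)$ is a compression of $Y(h_t)$, so contractivity gives $d_G[h_t]\le0$. Hence
$$\mathbb E\|v-\hat v\|^2=G[R]\le\tfrac12\|v\|^2.$$
This step does not require the compressors to be linear or deterministic. ∎

### B.2 Proof of Lemma 4

Write $\bar v=\frac1n\sum_iv_i$ and $V=\frac1n\sum_i\|v_i\|^2$.

**Contractive compressors.** If $4m\le n$, sample $4m$ workers uniformly with replacement. Otherwise select all workers. One at a time, each selected worker delivers its vector by FCC over the relay, with relative mean squared error $1/(4m)$. All workers average the results.

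The sampling error and the transmission error each have mean square at most $V/(4m)$. The triangle inequality in $L^2$ gives the bound $V/m$. The protocol takes $\min\{4m,n\}\,M\lceil\log_2(4m)\rceil$ rounds.

**Unbiased compressors.** Put $s=\lceil\sqrt m\rceil$ and $r=s\lceil16(1+\omega)\rceil$.

1. In parallel, each worker sends $v_i$ a total of $r$ times. The server averages these copies into $y_i=v_i+\eta_i$. Then $\mathbb E\eta_i=0$ and $\mathbb E\|\eta_i\|^2\le\|v_i\|^2/(16s)$.
2. Sample $s$ workers uniformly with replacement. A subscript $I$ denotes the average over this sample.
3. The server broadcasts $z=\bar y-y_I$ a total of $r$ times. The workers average what they receive into $\hat z$.
4. Each sampled worker delivers an estimate $\hat v_i$ by FCC over the relay, with relative mean squared error $1/(9s^2)$.
5. All workers output $g=\hat z+\hat v_I$.

The error decomposes as
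$$g-\bar v=(\hat z-z)+(\bar\eta-\eta_I)+(\hat v_I-v_I).$$
The sample is independent of the $y_i$. Conditioning on them gives
$$\mathbb E\|z\|^2\le\frac{17V}{16s},\qquad\mathbb E\|\bar\eta-\eta_I\|^2\le\frac V{16s^2}.$$
It follows that $\mathbb E\|\hat z-z\|^2\le17V/(256s^2)$. Each of the three errors thus has mean square at most $V/(9s^2)$, so $\mathbb E\|g-\bar v\|^2\le V/s^2\le V/m$. The protocol takes $O((1+\omega)s\ln(2s))$ rounds. No independence between the workers' compressors was used. ∎

### B.3 Proof of Theorem 4

**Parameters.** Let $T_0$ be the least power of two that is at least $16K$.

- For unbiased compressors, set $P=2^J=T_0$ and $m_j=J^24^j$.
- For contractive compressors, let $P=2^J$ be the least power of two that is at least $q$, and set $m_j=\lceil36\cdot4^j\,2^{(J-j)/2}\rceil$.

In both cases, set $m_*=\lceil\max\{4P,8\beta^2\}\rceil$. Then $P$ divides $T_0$, and
$$\sum_{j=0}^{J-1}\frac{2^j}{\sqrt{m_j}}\le1.\tag{8}$$

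**Estimation error.** With all sums over $0\le t<T_0$, define
$$\mathcal G=\sum\mathbb E\|\nabla f(x_t)\|^2,\qquad\mathcal X=\sum\mathbb E\|x_{t+1}-x_t\|^2,\qquad\mathcal E=\sum\mathbb E\|g_t-\nabla f(x_t)\|^2.$$
Let $\xi_t$ be the error of the AVG call at iteration $t$. Call $t$ a *root* if $P$ divides it. For $j<J$, say that $t$ has *level $j$* if it is an odd multiple of $2^j$.

Unrolling the recursion writes $g_t-\nabla f(x_t)$ as a sum of errors $\xi_s$, with one root and at most one index of each level. A root appears for at most $P$ values of $t$. An index of level $j$ appears for at most $2^j$ values.

For $s$ of level $j$, Lemma 4 and smoothness give
$$\mathbb E\|\xi_s\|^2\le\frac{L^2}{m_j}\mathbb E\|x_s-x_{s-2^j}\|^2\le\frac{2^jL^2}{m_j}\sum_{t=s-2^j}^{s-1}\mathbb E\|x_{t+1}-x_t\|^2.$$
Within one level, these intervals are disjoint. For a root $s$, Lemma 4 and Assumption 1 give
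$$\mathbb E\|\xi_s\|^2\le\frac{b^2+\mathbb E\|\nabla f(x_s)\|^2}{m_*}.$$
Minkowski's inequality, applied across the levels, yields
$$\sqrt{\mathcal E}\le\sqrt{\frac{T_0b^2+P\mathcal G}{m_*}}+\sum_{j<J}\frac{2^j}{\sqrt{m_j}}L\sqrt{\mathcal X}.$$
By (8),
$$\mathcal E\le\frac{2(T_0b^2+P\mathcal G)}{m_*}+2L^2\mathcal X.\tag{9}$$

**Descent.** Smoothness and the update $x_{t+1}=x_t-g_t/(2L)$ imply
$$f(x_{t+1})\le f(x_t)-\frac1{4L}\|\nabla f(x_t)\|^2-\frac L2\|x_{t+1}-x_t\|^2+\frac1{4L}\|g_t-\nabla f(x_t)\|^2.$$
Summing gives $\mathcal G\le4L\Delta-2L^2\mathcal X+\mathcal E$. Insert (9) and use $m_*\ge4P$ to obtain
$$\mathbb E\|\nabla f(\hat x)\|^2=\frac{\mathcal G}{T_0}\le\frac{8L\Delta}{T_0}+\frac{4b^2}{m_*}\le\epsilon^2.$$

**Number of rounds.** There are at most $T_0/2^j$ calls of level $j$, and $T_0/P$ root calls. By (1), $q\le\beta\le K$, so every logarithm in Lemma 4 is $O(\ln K)$.

With unbiased compressors, each of the $J=O(\ln K)$ levels costs $O((1+\omega)T_0J\ln K)$ rounds. The single root costs $O((1+\omega)(\sqrt K+\beta)\ln K)$. The total is $O((1+\omega)K\ln^3K)$.

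With contractive compressors, the levels together cost
$$O\Big(MT_0\ln K\sum_{j<J}2^{(J+j)/2}\Big)=O(MqK\ln K).$$
Since $m_*=O(\beta^2)$, each of the $O(K/q)$ roots costs $O(Mq^2\ln K)$. The total is $O(MqK\ln K)$. Substituting the relay lengths from Lemma 3 completes the proof. ∎
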